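# Entrywise upper and lower bounds for eigenvectors of the regularized graph Laplacian below logarithmic degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks combine a small average degree with a few very large degrees. Ke and Wang bounded every entry of the leading eigenvectors of the regularized graph Laplacian under such heterogeneity, provided the average degree is much larger than $\log n$. We study how far this can be extended. We consider the degree-corrected mixed membership model with a fixed number of balanced communities, population eigenvalues bounded away from zero, and average degree above a large constant. The ratios of the degree parameters are unrestricted. We show that, simultaneously for all nodes, the degree-normalized entry at a node of regularized degree $h$ is $O(1+(\log(n)/h)^{\gamma})$. The exponent depends only on the eigenvalue $\lambda$ and the regularizer $t$, through
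$$|\lambda|=\max_{m\ge1}\frac{m^{\gamma}+m^{1-\gamma}}{m+1+t}.$$
If the nodes of typical degree represent all communities, the largest entry is at least of order $(\log n)^{\gamma-1/t^2}$. In that case the entries stay bounded if and only if the average degree is at least some positive power of $\log n$.

**Keywords.** DCMM, delocalization, entrywise eigenvector analysis, graph Laplacian, least-favorable configuration, SCORE, sparse network.

## 1 Introduction

Spectral methods estimate the community membership of a node from its entries in a few leading eigenvectors. Methods that search for the vertices of a simplex, such as Mixed-SCORE (Jin et al., 2017), can be misled by one outlying node. Their analysis therefore needs bounds that hold at every node.

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, with degrees $d_1,\dots,d_n$ and average degree $\bar d$. For a constant $\tau>0$, the regularized graph Laplacian is
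$$L=H^{-1/2}AH^{-1/2},\qquad H=\operatorname{diag}(h_1,\dots,h_n),\qquad h_i=d_i+t,\qquad t=\tau\bar d .$$
Ke and Wang (2022) showed that this normalization gives nearly optimal membership estimates under severe degree heterogeneity. Their main tool is a row-wise bound for the eigenvectors of $L$ (their Theorem 3.1), which requires $\bar d\gg\log n$. Regularization, however, is used mostly because networks are sparse. In this paper we determine how large the entries can be when that requirement is dropped.

### 1.1 The DCMM model and the growth exponent

In the degree-corrected mixed membership (DCMM) model, $A_{ii}=0$ and the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j .$$
Here $\theta_i>0$, each $\pi_i\in\mathbb R^K$ is a probability vector, and $P$ is symmetric and nonnegative with unit diagonal. The same formula defines $\Omega_{ii}$. Let $\bar\theta$ be the mean of the $\theta_i$, and write $d=n\bar\theta^2$ for the order of the average degree.

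Let $(\hat\lambda_k,\hat\xi_k)$, $k\le K$, be the eigenvalues of $L$ of largest magnitude, in decreasing order of magnitude, with orthonormal eigenvectors. We study
$$\hat u_k=\sqrt{\operatorname{tr}H}\;H^{-1/2}\hat\xi_k,\qquad\text{so that}\qquad A\hat u_k=\hat\lambda_kH\hat u_k,\quad \sum_ih_i\hat u_k(i)^2=\sum_ih_i. \tag{1.1}$$
On this scale the population eigenvectors are bounded. The SCORE ratios of Jin (2015) are $\hat u_k(i)/\hat u_1(i)$.

Let $\gamma_k\in(0,1/2)$ solve the equation in the abstract with $\lambda=\hat\lambda_k$. Suppose $K$ is fixed, $d$ exceeds a large constant, and the balance, signal and representation conditions (3.1)–(3.2) hold. We prove that, with probability tending to one,
$$c\,(\log n)^{\gamma_k-1/t^2}\ \le\ \|\hat u_k\|_\infty\ \le\ C(\log n)^{\gamma_k}. \tag{1.2}$$
For large $t$ we have $\gamma_k\approx\log(1/|\hat\lambda_k|)/\log t$, which is much larger than the slack $1/t^2$. The two sides agree up to constants once $d\ge\sqrt{\log\log n}$. The degree distribution and the community structure affect the exponent only through the observable pair $(\hat\lambda_k,t)$.

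### 1.2 Node-wise bounds and the least-favorable configuration

Both sides of (1.2) have node-wise versions. The error at node $i$ is governed by $\rho_i=\log(n)/h_i$. Apart from a term that vanishes as $d\to\infty$, it is $O(\rho_i^{1/2})$ when $\rho_i\le1$ and $O(\rho_i^{\gamma_k})$ when $\rho_i\ge1$. So all nodes of degree much larger than $\log n$ are embedded accurately as soon as $d\to\infty$, however slowly. The lower bound shows that, for bounded $d$, unbounded entries occur at nodes of degree as high as $\log n/(\log\log n)^2$.

The large entries sit at the roots of regular trees whose leaves carry ordinary entries of one sign. Each level of such a tree multiplies the entry by about $1/|\hat\lambda_k|$, and a random graph contains such trees with nearly $\log n$ edges.

To prove that no other configuration does better, we delete a whole connected cluster of inaccurate entries and compare with the eigenvectors of the remaining graph. This shows that every cluster has total degree $O(\log n)$. A deterministic $\ell^{1/\gamma}$ inequality then limits the growth inside a cluster.

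### 1.3 Connections to the literature

The closest result is Theorem 3.1 of Ke and Wang (2022). For fixed $K$ and eigenvalues bounded away from zero, it gives a uniform error $O(\sqrt{\log(n)/d})$ on the scale (1.1) when $d\gg\log n$. It builds on the leave-one-out method of Abbe et al. (2020). Deng et al. (2021) treat unregularized Laplacians of block models with degrees of order $\log n$. The limit theorems of Tang and Priebe (2018) and Fan et al. (2025) need higher powers of $\log n$. We know of no earlier uniform row-wise bound for $L$ when $d=o(\log n)$, even for Erdős–Rényi graphs.

The matrix $L$ was analyzed for clustering by Qin and Rohe (2013). At bounded degree, Le et al. (2017) proved operator-norm concentration of a closely related matrix when the regularizer is comparable to $n\max_{ij}\Omega_{ij}$. Such a bound still allows $\|\hat u_k\|_\infty$ to be polynomial in $n$. The extreme eigenvectors of sparse adjacency matrices do concentrate near high-degree nodes (Alt et al., 2021; Buc-d'Alché and Knowles, 2026). Our upper bound shows that the leading eigenvectors of $L$ behave differently.

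Several ingredients have classical origins.

- The number $m^{1/q}+m^{1-1/q}$ is the $\ell^q$ norm of the adjacency operator of a regular tree (Figà-Talamanca and Picardello, 1983). Tree estimates and planted trees were used for eigenvectors of regular graphs by Brooks and Lindenstrauss (2013) and Ganguly and Srivastava (2021).
- A similar balance between growth and size governs large deviations of branching processes (Biggins and Bingham, 1993).
- Our enlargement of a cluster resembles the core construction of Alon and Kahale (1997). The sum over trees in the appendix is standard in cluster expansions (Kotecký and Preiss, 1986).
- Our auxiliary operator-norm bound combines a cut-norm estimate, as in Guédon and Vershynin (2016), with a separate treatment of heavy coordinates, in the spirit of Feige and Ofek (2005).

Section 2 studies the exponent, and Section 3 states the main results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses limitations, and the appendix proves three auxiliary lemmas.

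**Notations.** For a set $S$ of nodes, $\operatorname{vol}(S)=\sum_{i\in S}h_i$, $e(S)$ is the number of edges inside $S$, and $n_S(j)$ is the number of neighbors of $j$ in $S$. A set $T$ is *connected* if it induces a connected graph. Its *excess* is then $\operatorname{ex}(T)=e(T)-|T|+1$. We write $x_S=x\,1_S$ and $\|x\|_H^2=\sum_ih_ix_i^2$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 The growth exponent

### 2.1 Definition and basic properties

Write
$$\phi_m(a)=\frac{m^a+m^{1-a}}{m+1+t}.$$
On a tree in which each node has $m$ children, the function equal to $m^{-al}$ at depth $l$ solves $Au=\lambda Hu$ away from the root exactly when $\lambda=\phi_m(a)$. This motivates optimizing over $m$, which we allow to be real.

**Lemma 2.1.** *Let $t>0$ and $(1+t)^{-1/2}<\lambda<1$. There is a unique $\gamma=\gamma(\lambda,t)\in(0,1/2)$ with $\max_{m\ge1}\phi_m(\gamma)=\lambda$. Moreover:*

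*(a) Every maximizer $m_*$ satisfies $1+t\le m_*\le(1+t)/\gamma$ and $m_*^\gamma\le2/\lambda$.*

*(b) As $t\to\infty$, $\gamma\log(1+t)=\log(1/\lambda)+o(1)$, uniformly for $\lambda$ bounded away from zero.*

*(c) With $q=1/\gamma$, for all $\alpha,\beta\ge0$,*
$$\alpha^{q-1}\beta+\alpha\beta^{q-1}\le\lambda\alpha^q+\lambda(1+t)\beta^q. \tag{2.1}$$

*Proof.* For $m\ge1$ and $0<a\le1/2$, the derivative of $\log\phi_m(a)$ in $\log m$ is $p-m/(m+1+t)$ for some $p\in[1/2,1-a]$. So maximizers exist and lie in $[1+t,(1+t)/a]$. The maximum is therefore continuous and strictly decreasing in $a$. It equals $(1+t)^{-1/2}$ at $a=1/2$ and tends to $1$ as $a\to0$. This defines $\gamma$. Since $\lambda=\phi_{m_*}(\gamma)\le2m_*^{-\gamma}$, (a) follows.

For (b), note that $\gamma\to0$ by (a), and use
$$\max_{m\ge1}\frac{m^{1-\gamma}}{m+1+t}=\frac{\gamma^\gamma(1-\gamma)^{1-\gamma}}{(1+t)^{\gamma}},\qquad \frac{m^\gamma}{m+1+t}\le(1+t)^{-1/2}.$$

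For (c), if $0<m<1$ then $\phi_m(\gamma)\le\frac{m+1}{m+1+t}\le\phi_1(\gamma)$. Hence $\phi_m(\gamma)\le\lambda$ for all $m>0$. Take $m=(\alpha/\beta)^q$. The case $\alpha\beta=0$ is trivial. ∎

### 2.2 A deterministic bound on nearly acyclic sets

The next lemma holds in any finite graph, with no restriction on its degrees.

**Lemma 2.2.** *Let $0<\lambda<1$, $\lambda^2t\ge2$, $\gamma=\gamma(\lambda,t)$ and $y>0$. Let $T$ be connected with $\operatorname{ex}(T)\le\lambda t/4$. Suppose $x\ge0$ satisfies $\lambda h_vx_v\le(Ax)_v$ for $v\in T$, and $x_j\le y$ for every $j\notin T$ adjacent to $T$. Then*
$$x_i\le\frac y\lambda\Big(\frac{10\operatorname{vol}(T)}{h_i}\Big)^{\gamma}\qquad\text{for all }i\in T .$$

*Proof.* Assume $y=1$ by scaling. Put $q=1/\gamma$, $V=\operatorname{vol}(T)$ and $X=\max_{v\in T}x_v^q$. Let $B\subset T$ carry a rooted spanning forest, with root set $R$, that omits at most $\operatorname{ex}(T)$ of the edges inside $B$. By hypothesis,
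$$\lambda\sum_{v\in B}(d_v+t)x_v^q\le\sum_{v\in B}x_v^{q-1}(Ax)_v .$$
We bound the right side edge by edge.

- By (2.1), a forest edge with parent $v$ and child $j$ contributes at most $\lambda x_v^q+\lambda x_j^q+\lambda tx_j^q$.
- By (2.1), an edge from $v\in B$ to a node outside $T$ contributes at most $\lambda x_v^q+2\lambda t$. There are at most $V$ such edges.
- An omitted edge inside $B$ contributes at most $2X$.

The term $\lambda x_v^q$ occurs at most $d_v$ times, and $\lambda tx_j^q$ occurs once for each non-root $j$. After cancellation,
$$\lambda t\sum_{v\in R}x_v^q\le2\lambda tV+\frac{\lambda t}2X+\sum_{v\in B,\ j\in T\setminus B}A_{vj}x_v^{q-1}x_j. \tag{2.2}$$

First take $B=T$, with a spanning tree rooted at a maximizer of $x$ on $T$. This gives $X\le4V$.

Next take $B=T\setminus\{i\}$, with the forest obtained by deleting $i$ from a breadth-first tree rooted at $i$. Then $R$ is the set of neighbors of $i$ in $T$. Let $Y=\sum_vA_{iv}x_v^q$, so that $Y\le\sum_{v\in R}x_v^q+V$. Hölder's inequality gives
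$$\lambda x_i\le(Y/h_i)^\gamma,\qquad \sum_vA_{iv}x_v^{q-1}\le h_i^\gamma Y^{1-\gamma}.$$
The last sum in (2.2) is thus at most $Y/\lambda\le\lambda tY/2$. Hence $Y\le10V$, and the claim follows. ∎

## 3 Main results

Let $H_0=\mathbb EH$ and $L_0=H_0^{-1/2}\Omega H_0^{-1/2}$. Let $\lambda_1,\dots,\lambda_K$ be the leading eigenvalues of $L_0$ in decreasing order of magnitude, with orthonormal eigenvectors $\Xi\in\mathbb R^{n\times K}$. The population counterpart of $[\hat u_1,\dots,\hat u_K]$ is $U=\sqrt{\operatorname{tr}H_0}\,H_0^{-1/2}\Xi$.

Fix $K$, $\tau$ and a constant $c_0\in(0,1)$. We assume
$$\max_i\theta_i\le c_0^{-1},\qquad\max_{k,l}P_{kl}\le c_0^{-1},\qquad\min_k\sum_i\theta_i\pi_i(k)\ge c_0n\bar\theta,\qquad|\lambda_K|\ge c_0. \tag{3.1}$$
For the lower bound we also assume
$$\frac1n\sum_{i\in\mathcal M}\pi_i\pi_i'\succeq c_0I_K,\qquad\text{where }\mathcal M=\{i:\ c_0\bar\theta\le\theta_i\le\bar\theta/c_0\}. \tag{3.2}$$

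The last two inequalities in (3.1) are the degree-balance and signal conditions of Ke and Wang, with $K$ fixed and their $\beta_n$ bounded below. Expected degrees may range from nearly zero to order $\sqrt{nd}$. We need neither pure nodes nor gaps among the first $K$ eigenvalues.

Condition (3.2) says that the nodes of typical degree represent all communities. For example, let the $\theta_i$ be proportional to i.i.d. draws from a fixed positive law with finite mean, such as a Gamma or Pareto law. Let the $\pi_i$ be i.i.d., independent of $\theta$, with a fixed nonsingular second moment. Then (3.2) holds for small $c_0$ with probability tending to one.

From now on, positive constants $c,C,c_1,\dots$ depend only on $(K,\tau,c_0)$. The constant $d_0$ depends on the same parameters and is chosen after all the others. We always take $n$ sufficiently large.

### 3.1 Entrywise eigenvector analysis above a constant degree

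**Theorem 3.1.** *Suppose (3.1) holds and $d\ge d_0$. The entries of $U$ are bounded by $C$. With probability $1-O(n^{-3})$, the exponents $\gamma_k=\gamma(|\hat\lambda_k|,t)$ are well defined, and there is an orthogonal $O\in\mathbb R^{K\times K}$ such that*
$$\big|\hat u_k(i)-(UO)_{ik}\big|\le Cd^{-1/50}+C\min\Big\{\Big(\frac{\log n}{h_i}\Big)^{1/2},\ \Big(\frac{\log n}{h_i}\Big)^{\gamma_k}\Big\} \tag{3.3}$$
*simultaneously for all $i\le n$ and $k\le K$.*

In particular $|\hat\xi_k(i)|^2\le C\max\{h_i,\log n\}/(nd)$. So the leading eigenvectors are completely delocalized relative to the degrees, even when $d$ is a constant.

### 3.2 A nearly matching lower bound

**Theorem 3.2.** *Suppose (3.1)–(3.2) hold and $d_0\le d\le(\log n)^{1/20}$. Let $D=D_n$ be an integer with $d\le D\le\log n/(\log\log n)^2$. With probability $1-o(1)$, for each $k\le K$ there is a node $i$ of degree exactly $D$ such that*
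$$|\hat u_k(i)|\ge c\Big(\frac{\log n}{D}\Big)^{\gamma_k-1/t^2}.$$

This holds for every model satisfying the assumptions. Since $U$ is bounded, the exponent $\gamma_k$ in (3.3) is optimal up to $1/t^2$.

**Corollary 3.1.** *Suppose (3.1)–(3.2) hold and $d\ge d_0$. With probability $1-o(1)$, for all $k\le K$, (1.2) holds and $c\le\gamma_k\log d\le C$. Consequently, $\|\hat u_k\|_\infty$ is bounded in probability if and only if $\log\log n=O(\log d)$.*

**Example.** For an Erdős–Rényi graph and $\tau=1$, we have $\lambda_1\to1/2$, so $\gamma_1\sim\log2/\log d$ for large $d$. Even the first eigenvector has unbounded entries when $d$ is a large constant. Without regularization, the constant vector is a leading eigenvector on the scale (1.1), so here the growth is caused by the regularizer.

### 3.3 Consequence for the SCORE normalization

**Corollary 3.2.** *Under the conditions of Theorem 3.2, suppose $|\lambda_k|\le(1-c_0)|\lambda_1|$ for some $k\le K$. With probability $1-o(1)$, some node $i$ of degree $D$ satisfies*
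$$|\hat\xi_k(i)|>c\,(\log(n)/D)^{c/\log d}\,|\hat\xi_1(i)| .$$

Before vertex hunting, the algorithm of Ke and Wang discards nodes whose degree is below a multiple of $\log n$. For bounded $d$, Corollary 3.2 shows that a threshold at or below $\lfloor\log n/(\log\log n)^2\rfloor$ would retain nodes with unbounded SCORE ratios. By contrast, (3.3) gives errors $O(M^{-1/2}+d^{-1/50})$ at all nodes of degree at least $M\log n$.

## 4 Proof of the entrywise upper bound

### 4.1 Auxiliary lemmas

Write $w_i=\mathbb Eh_i$, $w(S)=\sum_{i\in S}w_i$ and $W=\operatorname{tr}H_0$. Put
$$\kappa=d^{-1/4},\qquad\varepsilon=d^{-1/16},\qquad Q=H^{-1}A .$$
The operator $Q$ is self-adjoint for $\|\cdot\|_H$. Its eigenvalues lie in $(-1,1)$, because $|x'Ax|\le\sum_id_ix_i^2$.

By (3.1) and the unit diagonal of $P$, we have $\sum_j\Omega_{ij}\asymp n\bar\theta\theta_i$. The term $\Omega_{ii}\le C\theta_i$ is negligible, since $n\bar\theta=\sqrt{nd}$. Hence
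$$w_i\asymp n\bar\theta(\theta_i+\bar\theta)\ge d,\qquad W\asymp nd,\qquad\Omega_{ij}\le Cw_iw_j/W. \tag{4.1}$$
Each column $x$ of $U$ satisfies $x=\lambda_k^{-1}H_0^{-1}\Omega x$ and $\sum_jw_j|x_j|\le W$. So (4.1) shows that $U$ is bounded.

The next three lemmas are proved in the appendix.

**Lemma 4.1.** *With probability $1-O(n^{-3})$,*
$$\max_{x,z\in[-1,1]^n}|x'(A-\Omega)z|\le\frac{CW}{\sqrt d},\qquad|t-\mathbb Et|\le C\sqrt d,\qquad\sum_i\frac{(h_i-w_i)^2}{h_i}\le\frac{CW}{\sqrt d}. \tag{4.2}$$

On this event, $c_1d\le t\le Cd$ and $\operatorname{tr}H=(1+O(d^{-1/2}))W\le2W$. Also $\sum_{i\in S}w_i^2/h_i\le2\operatorname{vol}(S)+C\kappa W$. By Cauchy–Schwarz, for all $S$ and $x$,
$$\sum_{i\in S}w_i|x_i|\le C\big(\operatorname{vol}(S)+\kappa W\big)^{1/2}\|x\|_H. \tag{4.3}$$

We now define the proxy for the leading eigenspace. Given a set $T$ and a number $t'$, let $\tilde A$ be the adjacency matrix of the graph induced on $T^c$. Let $\tilde H$ be its degree matrix plus $t'I$. Let $\mathcal V(T,t')$ be the span of the eigenvectors of $\tilde H^{-1}\tilde A$ whose eigenvalues exceed $c_0/4$ in magnitude. If $t'<c_1d$, or if this span has dimension above $K$, set $\mathcal V(T,t')=\{0\}$ instead. Define
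$$\mathcal B(T,t')=\{f\in\mathcal V(T,t'):\ \|f\|_{\tilde H}^2\le2W\}.$$
For fixed $(T,t')$, this ball is independent of all edges meeting $T$. Let $\psi$ denote clipping to $[-1,1]$.

**Lemma 4.2.** *With probability $1-O(n^{-3})$, the following hold for every connected set $T$, where $V=\operatorname{vol}(T)$ and $\Delta=\sqrt\kappa\,V+\sqrt{V\log n}+\log n$.*

*(a) $w(T)\le2V+C\log n$ and $\sum_{v\in T}|h_v-w_v|\le C\Delta$.*

*(b) $e(T)\le C(\kappa+V/W)V$. If $V\le n^{1/5}$, then $\operatorname{ex}(T)\le C(1+V/\log n)$.*

*(c) For all $f\in\mathcal B(T,t)$, $\ \sum_{v\in T}\big|\sum_{j\notin T}(A_{vj}-\Omega_{vj})\psi(f_j)\big|\le C\Delta$.*

Let $\mathcal E$ be the event on which both lemmas hold. Summing (b) over components gives, for every set $S$,
$$e(S)\le C\big(\kappa+\operatorname{vol}(S)/W\big)\operatorname{vol}(S). \tag{4.4}$$

**Lemma 4.3.** *On $\mathcal E$:*

*(a) If $\kappa\le\delta\le1$ and $x$ is supported on a set of volume at most $\delta W$, then $\|Qx\|_H\le C\delta^{1/4}\|x\|_H$.*

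*(b) $\|H^{-1/2}(A-\Omega)H^{-1/2}\|\le C\varepsilon$ and $\|L-L_0\|\le C\varepsilon$.*

The rest of this section is deterministic on $\mathcal E$. Fix $k\le K$, and write $\lambda=\hat\lambda_k$ and $u=\hat u_k$. By Lemma 4.3(b), $|\lambda|\ge c_0/2$. So $\gamma_k$ is well defined, and $\gamma_k\le C/\log d$ by Lemma 2.1.

Define $u^*=\lambda^{-1}H_0^{-1}\Omega u$. Then
$$\lambda h_v(u_v-u_v^*)=((A-\Omega)u)_v-\lambda(h_v-w_v)u_v^*. \tag{4.5}$$
For a constant $y\ge1$, we have
$$\|u^*\|_\infty\le y-1,\qquad\|u-u^*\|_H\le C\varepsilon\sqrt W. \tag{4.6}$$
The first bound follows from (4.1) and (4.3). The second follows from (4.5), (4.2) and Lemma 4.3(b).

### 4.2 Leaving out a cluster

**Lemma 4.4.** *Suppose $n_T(j)\le h_j/2$ for all $j\notin T$. Then $u=f+z$ on $T^c$, where $f\in\mathcal B(T,t)$ and*
$$\|z\|_H^2\le C\sum_{j\notin T}\frac{\big(\lambda n_T(j)u_j-(Au_T)_j\big)^2}{h_j}.$$

*Proof.* On $T^c$ we have $H/2\preceq\tilde H\preceq H$. By Lemma 4.3(b), $\tilde H^{-1/2}\tilde A\tilde H^{-1/2}$ is within $C\varepsilon<c_0/4$ of a matrix of rank at most $K$. So neither exception in the definition of $\mathcal V(T,t)$ occurs.

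Let $f$ be the $\tilde H$-orthogonal projection of $u|_{T^c}$ onto $\mathcal V(T,t)$. Then $\|f\|_{\tilde H}^2\le\|u\|_H^2\le2W$. The eigenvector equation gives
$$\big((\tilde A-\lambda\tilde H)u|_{T^c}\big)_j=\lambda n_T(j)u_j-(Au_T)_j .$$
On the orthogonal complement of $\mathcal V(T,t)$, the eigenvalues of $\tilde H^{-1}\tilde A$ are at distance at least $c_0/4$ from $\lambda$. This gives the bound on $z$. ∎

**Proposition 4.1.** *For $d^{-1/50}\le\eta\le1$, every connected component of $S_\eta=\{i:|u_i-u_i^*|>\eta\}$ has volume at most $C_1\eta^{-2}\log n$, for a constant $C_1\ge1$.*

*Proof.* Write $S=S_\eta$, $\delta=\varepsilon^2/\eta^2$ and $\zeta=\delta^{1/4}$. Then $\delta\ge\kappa$ and $\zeta\le d^{-1/800}\eta$. By (4.6), $\operatorname{vol}(S)\le C\delta W$.

*Step 1: enlarge the set.* Starting from $S$, repeatedly add a node $j$ that has more than $h_j/2$ neighbors in the current set. Every intermediate set $S'$ satisfies $\operatorname{vol}(S'\setminus S)\le2e(S')$, and one addition at most triples the volume.

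Whenever $\operatorname{vol}(S')\le6\operatorname{vol}(S)$, (4.4) gives $e(S')\le\operatorname{vol}(S')/4$, so in fact $\operatorname{vol}(S')\le2\operatorname{vol}(S)$. By induction, the final set $\bar S$ has volume at most $C\delta W$.

Let $T$ be a component of $\bar S$ and $V=\operatorname{vol}(T)$. It suffices to bound $V$. The same edge count gives $\operatorname{vol}(T\setminus S)\le2e(T)\le V/2$. A node $j\notin T$ adjacent to $T$ lies outside $\bar S$. It therefore satisfies $|u_j|\le y$ and $n_T(j)\le h_j/2$.

*Step 2: delete $T$.* On $T$ we have $\lambda u=Qu_T+Qu_{T^c}$, and the last term is at most $y$ in magnitude. By Lemma 4.3(a),
$$|\lambda|\,\|u_T\|_H\le C\zeta\|u_T\|_H+y\sqrt V .$$
Hence
$$\|u_T\|_H\le C\sqrt V,\qquad\|Qu_T\|_H+\|Q1_T\|_H\le C\zeta\sqrt V .$$
Lemma 4.4 now gives $u=f+z$ on $T^c$ with $\|z\|_H\le C\zeta\sqrt V$. Extend $f$ and $z$ by zero on $T$.

*Step 3: sum (4.5) over $T$.* Using $\operatorname{vol}(T\cap S)\ge V/2$ and Lemma 4.2(a),
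$$c\eta V\le\sum_{v\in T}\big|((A-\Omega)u)_v\big|+C\Delta .$$
Write $u=y\psi(f/y)+g$. Since $f/y\in\mathcal B(T,t)$, the first part contributes at most $C\Delta$ by Lemma 4.2(c).

We have $g=u$ on $T$, and $|g_j|\le|z_j|$ at the neighbors $j\notin T$ of $T$. Therefore
$$\sum_{v\in T}(A|g|)_v\le\|Q1_T\|_H\big(\|u_T\|_H+\|z\|_H\big)\le C\zeta V .$$
At every node, $|g|\le|u_{\bar S}|+|z|$. By (4.1) and (4.3),
$$\sum_{v\in T}(\Omega|g|)_v\le\frac{Cw(T)}W\big(\sqrt\delta\,W+\zeta\sqrt{WV}\big)\le C\zeta\,w(T)\le C\zeta V+C\log n .$$
Since $\sqrt\kappa\le\zeta$, we conclude that
$$c\eta V\le C\zeta V+C\sqrt{V\log n}+C\log n .$$
For large $d_0$, the term $C\zeta V$ is absorbed by the left side. The claim follows. ∎

### 4.3 Proof of Theorem 3.1

We first identify $u^*$ with a population vector. Let $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$. The matrix
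$$(I-\Xi\Xi')\hat\Xi=(I-\Xi\Xi')(L-L_0)\hat\Xi\hat\Lambda^{-1}$$
has norm at most $C\varepsilon$. So the orthogonal polar factor $O$ of $\Xi'\hat\Xi$ satisfies $\|\hat\Xi-\Xi O\|\le C\varepsilon$.

The matrices $H_0^{-1}\Omega$ and $U$ have the same column space, so $u^*=Ub$ for some $b\in\mathbb R^K$. By (4.2) and (4.6),
$$\big\|\sqrt{\operatorname{tr}H}\,\hat\xi_k-\sqrt W\,\Xi b\big\|=\|H^{1/2}u-H_0^{1/2}u^*\|\le C\varepsilon\sqrt W .$$
Thus $b$ is within $C\varepsilon$ of the $k$th column of $O$, and $|u_i^*-(UO)_{ik}|\le C\varepsilon$ for all $i$.

It remains to bound $|u_i-u_i^*|$. Let $\rho_i=\log(n)/h_i$. If $2C_1\rho_i\le1$, take $\eta=\max\{d^{-1/50},\sqrt{2C_1\rho_i}\}$. Then $h_i>C_1\eta^{-2}\log n$, so $i\notin S_\eta$ by Proposition 4.1. This proves (3.3) for such $i$.

If $2C_1\rho_i>1$, it suffices to prove $|u_i|\le C\max\{1,\rho_i^{\gamma_k}\}$. This is clear when $i\notin S_1$. Otherwise let $T$ be the component of $S_1$ containing $i$. Proposition 4.1 and Lemma 4.2(b) give
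$$\operatorname{vol}(T)\le C_1\log n,\qquad \operatorname{ex}(T)\le C\le|\lambda|t/4 .$$
Also $|u_j|\le y$ at all neighbors $j\notin T$ of $T$. Lemma 2.2, applied to $x=|u|$ and $|\lambda|$, gives $|u_i|\le C\rho_i^{\gamma_k}$. ∎

## 5 Least-favorable configurations and proof of the lower bound

We plant a regular tree whose leaves lie where the eigenvector has a fixed sign. We must show that such a tree occurs in the graph, and that its presence does not distort the entries at its own leaves.

### 5.1 Where to attach the leaves

Partition the probability simplex into a bounded number of cells of diameter at most $\min\{\sqrt{c_0}/4,\ 1/(2K)\}$. Group the nodes of $\mathcal M$ by the cell containing $\pi_i$. Call a group *large* if it has at least $c_2n$ nodes, where $c_2$ is so small that the other groups contain at most $c_0n/2$ nodes in total. Within a group, $\pi_i'P\pi_j\ge\pi_i'\pi_j\ge1/(2K)$, and so $\Omega_{ij}\asymp d/n$.

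**Lemma 5.1.** *Suppose (3.1)–(3.2) hold and $d\ge d_0$. On $\mathcal E$, after possibly changing the sign of $u$, we have $u_j^*\ge c_3$ throughout some large group. Moreover, $\gamma_k\ge c/\log d$.*

*Proof.* By the definition of $u^*$, there is $b\in\mathbb R^K$ with $u_j^*=(n\bar\theta\theta_j/w_j)\,\pi_j'b$. The prefactor is at most $C$ everywhere and at least $c$ on $\mathcal M$. By (1.1) and (4.6), $\|u^*\|_\infty\ge1/2$, so $\|b\|\ge c$.

By (3.2), some node $j$ in a large group has $(\pi_j'b)^2\ge c_0\|b\|^2/2$. The bound on the diameter of its cell gives the first claim.

By (4.6), $\|u-u^*\|\le C\varepsilon\sqrt n$. Hence $\|u\|^2\ge cn$, and
$$|\lambda|\operatorname{tr}H=|u'Au|\le\operatorname{tr}H-t\|u\|^2\le(1-c)\operatorname{tr}H .$$
Lemma 2.1(b) gives the second claim. ∎

### 5.2 The planted trees

From now on assume the conditions of Theorem 3.2. Split each large group into two fixed halves $I$ and $J$. Let $N_0=c_4\log(n)/\log d$ for a small constant $c_4$, and note that $D\le N_0$.

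For an integer $m\in[c_1d,d^2]$, consider the rooted tree of depth $\ell\ge1$ in which the root has $D$ children and every other non-leaf has $m$ children. It has $N=Dm^{\ell-1}$ leaves and $E\le2N$ edges. Choose $\ell$ maximal subject to $N\le N_0$. Then
$$Dm^\ell>N_0,\qquad N\ge(\log n)^{4/5}. \tag{5.1}$$

A *copy* is an injective placement of this tree, up to rooted automorphism, with the non-leaves in $I$ and the leaves in $J$. Write $T$ for its set of non-leaves, $j_1,\dots,j_N$ for its leaves, and $v_s$ for the parent of $j_s$. The copy is *present* if the edges of the graph that meet $T$ are exactly the edges of the copy.

If the copy is present, then $t=t_T:=2\tau(e(T^c)+E)/n$, which depends only on the graph induced on $T^c$. Choose, as a function of that graph, an $\tilde H$-orthogonal basis of $\mathcal V(T,t_T)$ with squared norms $2W$. Let $F_j$ be the vector of its values at node $j$. Then $\sum_j\|F_j\|^2\le Cn$, and every $f\in\mathcal B(T,t_T)$ has the form $f_j=F_j'b$ with $\|b\|\le1$.

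Let $\nu_s$ be the probability measure on $J$ proportional to $\Omega_{v_sj}/(1-\Omega_{v_sj})$, so that $\nu_s(j)\asymp1/n$. Write $\nu_sF=\sum_j\nu_s(j)F_j$. For a large constant $C_2$, call the copy *good* if
$$\Big\|\frac1N\sum_s(F_{j_s}-\nu_sF)\Big\|\le N^{-1/4},\qquad\frac1N\sum_s\min\{\|F_{j_s}\|^2,\sqrt N\}\le C_2. \tag{5.2}$$

**Lemma 5.2.** *With probability $1-o(1)$, for every large group and every integer $m\in[c_1d,d^2]$, some good copy is present.*

*Proof.* Fix the group and $m$, and let $Z$ count the present copies.

*First moment.* There are at least $(cn)^{E+1}$ placements and at most $D^Dm^E$ rooted automorphisms. For $v\in\mathcal M$ we have $\Omega_{vj}\le C\bar\theta\le1/2$. So each copy is present with probability at least $(cd/n)^Ee^{-2w(T)}$. Also $w(T)\le Cd|T|\le CE$, because $E=D+m(|T|-1)$. Since $D\log D=o(\log n)$, for small $c_4$ we get
$$\mathbb EZ\ge cn\exp(-D\log D-CN\log d)\ge\sqrt n .$$

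*Second moment.* For a present copy, $T$ is a component of the graph induced on $I$, and it determines the copy. So two distinct present copies have disjoint sets $T_1,T_2$ of non-leaves. The only pairs constrained by both lie in $T_1\times T_2$, and both require these pairs to be non-edges. Their joint probability is therefore at most $1+n^{-1/2}$ times the product of their probabilities. Chebyshev's inequality gives $\mathbb P(Z\le\mathbb EZ/2)\le8n^{-1/2}$.

*Copies that are not good.* Goodness depends only on the graph induced on $T^c$, so it is independent of presence. Fix that graph and the placement of the non-leaves. As a function of $(j_1,\dots,j_N)$, the probability of presence is proportional to $\prod_s\nu_s(j_s)$ on distinct tuples. Distinct tuples have mass at least $1/2$ under this product measure.

Under the product measure, the first average in (5.2) has second moment at most $C/N$. The second average has mean at most $C$ and variance at most $C/\sqrt N$. So (5.2) fails with probability at most $C/\sqrt N$.

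The number $Z_{\rm bad}$ of present copies that are not good thus satisfies $\mathbb EZ_{\rm bad}\le CN^{-1/2}\mathbb EZ$. By Markov's inequality and (5.1),
$$\mathbb P(Z_{\rm bad}\ge\mathbb EZ/2)\le C(\log n)^{-2/5}.$$
A union bound over the groups and the at most $(\log n)^{1/10}$ values of $m$ completes the proof. ∎

**Lemma 5.3.** *On $\mathcal E$, every good present copy in the group given by Lemma 5.1 satisfies $N^{-1}\sum_su_{j_s}\ge c_3/2$.*

*Proof.* Let $R^2=\sum_su_{j_s}^2$. By Cauchy–Schwarz, $\|(Qu_{T^c})_T\|_H\le R$. Since $\operatorname{vol}(T)\le\kappa W$, the eigenvector equation and Lemma 4.3(a) give $\|u_T\|_H\le CR$. In particular $\sum_su_{v_s}^2\le CR^2$.

Each node outside $T$ has at most one neighbor in $T$. So Lemma 4.4 gives $u=f+z$ on $T^c$, with
$$\|z\|^2\le\frac C{t^2}\sum_s(\lambda u_{j_s}-u_{v_s})^2\le\frac{CR^2}{t^2}.$$
For large $d_0$ we have $\gamma_k\le1/10$. Theorem 3.1 and (5.1) then give $\|u\|_\infty^2\le\sqrt N$. Therefore
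$$u_j^2\le2\min\{\|F_j\|^2,\sqrt N\}+2z_j^2\qquad(j\notin T).$$
Summing over the leaves gives $R^2\le2C_2N+CR^2/t^2$. Hence $R^2\le CN$ and $\|z\|\le C\sqrt N/t$.

It follows that $N^{-1}\sum_s|z_{j_s}|\le C/t$ and $|\nu_sz|\le C\|z\|/\sqrt n=o(1)$. By (4.6), $|\nu_s(u-u^*)|\le C\varepsilon$. Combining these bounds with the first inequality in (5.2),
$$\frac1N\sum_su_{j_s}\ge\frac1N\sum_s\nu_su^*-C\varepsilon-\frac Ct-o(1)\ge\frac{c_3}2 .\qquad∎$$

### 5.3 Proofs of Theorem 3.2 and the corollaries

*Proof of Theorem 3.2.* Work on $\mathcal E$ and the event of Lemma 5.2. Write $\gamma=\gamma_k$, and let $m=\lceil m_*\rceil$ with $m_*$ as in Lemma 2.1. By Lemmas 2.1(a) and 5.1, $c_1d\le m\le Cd\log d\le d^2$ and $m^\gamma\le C$.

We first control the effect of rounding. Let
$$\Psi(x,a)=\log\phi_{e^x}(a)=\log(e^{ax}+e^{(1-a)x})-\log(e^x+1+t).$$
We have $\partial_x^2\Psi\ge-1/4$, $\partial_x\Psi(\log m_*,\gamma)=0$ and $|\log m-\log m_*|\le1/t$. Hence
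$$\log|\lambda|-\frac1{8t^2}\le\Psi(\log m,\gamma)\le\log|\lambda| .$$
For $a\le1/10$ and $x=\log m$, we have $-\partial_a\Psi=x\tanh((1/2-a)x)\ge1$. So there is $a\in[\gamma-t^{-2},\gamma]$ with $\phi_m(a)=|\lambda|$. By Lemma 5.1, $a>0$.

Take a good present copy with this $m$ in the group of Lemma 5.1. Let $\bar u_l$ be the average of $u$ at depth $l$, multiplied by $(\operatorname{sgn}\lambda)^l$. Averaging the eigenvector equation over each level gives
$$D\bar u_1=|\lambda|(D+t)\bar u_0,\qquad m\bar u_{l+1}+\bar u_{l-1}=(m^a+m^{1-a})\bar u_l\quad(1\le l<\ell).$$
The characteristic roots are $r_1=m^{-a}\in[c,1]$ and $r_2=m^{a-1}\le r_1/2$. Since $t\le CD$, we have $|\bar u_1|\le C|\bar u_0|$. Thus $\bar u_l=b_1r_1^l+b_2r_2^l$ with $|b_1|+|b_2|\le C|\bar u_0|$, and so $|\bar u_\ell|\le Cm^{-a\ell}|\bar u_0|$.

By Lemma 5.3 and (5.1), the entry at the root satisfies
$$|\bar u_0|\ge c\,m^{a\ell}\ge c\Big(\frac{c_4\log n}{D\log d}\Big)^a\ge c\Big(\frac{\log n}D\Big)^{\gamma-1/t^2}.$$
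The last step uses $a\le C/\log d$. The root has degree $D$. ∎

*Proof of Corollary 3.1.* The bounds on $\gamma_k\log d$ follow from Lemmas 2.1 and 5.1. The upper bound in (1.2) follows from Theorem 3.1.

For the lower bound with $d\le(\log n)^{1/20}$, apply Theorem 3.2 with $D=\lceil d\rceil$ and use $D^{\gamma_k}\le C$. For larger $d$, we have $(\log n)^{\gamma_k}\le d^{20\gamma_k}\le C$, while $\|\hat u_k\|_\infty\ge1$ by (1.1). Both exponents in (1.2) are of order $1/\log d$, which gives the last claim. ∎

*Proof of Corollary 3.2.* By Lemmas 4.3(b) and 2.1(b), $\gamma_k-\gamma_1-t^{-2}\ge c/\log d$ for large $d_0$. At the node given by Theorem 3.2, Theorem 3.1 yields $|\hat u_1(i)|\le C(\log(n)/D)^{\gamma_1}$. Compare the two bounds. ∎

## 6 Discussions

For a fixed number of communities with eigenvalues bounded away from zero, uniform entrywise control of the regularized Laplacian extends from $d\gg\log n$ to every $d$ above a constant. The cost is the factor $(\log(n)/h_i)^{\gamma}$ at nodes of small degree. Under (3.2), planted trees show that this cost is unavoidable, up to $1/t^2$ in the exponent.

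The results have three limitations.

1. We have not optimized the term $d^{-1/50}$, and we prove no lower bound for the square-root branch of (3.3). When $d$ is a large power of $\log n$, the bound of Ke and Wang is smaller than ours. Theirs also allows growing $K$ and vanishing eigenvalues.
2. The slack $1/t^2$ comes from rounding $m_*$ to an integer. We have not determined the exact exponent at fixed $d$.
3. The constant $d_0$ is large. The exponent $\gamma(\lambda,t)$ is defined for every $t>0$ and $(1+t)^{-1/2}<\lambda<1$. At the lower endpoint, $H-A/\lambda$ is the Bethe Hessian of Saade et al. (2014). We do not know whether (1.2), with a suitable rounding correction, holds throughout that range.

## References

Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

Alon, N. and N. Kahale (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.* 26.

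Alt, J., R. Ducatez, and A. Knowles (2021). Delocalization transition for critical Erdős–Rényi graphs. *Comm. Math. Phys.* 388.

Biggins, J. D. and N. H. Bingham (1993). Large deviations in the supercritical branching process. *Adv. Appl. Probab.* 25.

Brooks, S. and E. Lindenstrauss (2013). Non-localization of eigenfunctions on large regular graphs. *Israel J. Math.* 193.

Buc-d'Alché, T. and A. Knowles (2026). Semilocalization for inhomogeneous random graphs. arXiv:2604.11682.

Deng, S., S. Ling, and T. Strohmer (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* 22.

Fan, J., Y. Fan, J. Lv, F. Yang, and D. Yu (2025). Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. arXiv:2503.00640.

Feige, U. and E. Ofek (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27.

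Figà-Talamanca, A. and M. A. Picardello (1983). *Harmonic Analysis on Free Groups*. Marcel Dekker.

Ganguly, S. and N. Srivastava (2021). On non-localization of eigenvectors of high girth graphs. *Int. Math. Res. Not.*

Guédon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.* 43.

Jin, J., Z. T. Ke, and S. Luo (2017). Mixed membership estimation for social networks. arXiv:1708.07852.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Kotecký, R. and D. Preiss (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

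Qin, T. and K. Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Adv. Neural Inf. Process. Syst.* 26.

Saade, A., F. Krzakala, and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* 27.

Tang, M. and C. E. Priebe (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.* 46.

## A Proofs of the auxiliary lemmas

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $2$ and with total variance at most $\sigma^2$, exceeds $C(\sigma\sqrt s+s)$ in magnitude with probability at most $2e^{-s}$.

### A.1 Proof of Lemma 4.1

For fixed sign vectors $x,z$, the variance of $x'(A-\mathbb EA)z$ is at most $2W$. Bernstein's inequality and a union bound over $4^n$ pairs give
$$|x'(A-\mathbb EA)z|\le C(\sqrt{nW}+n)\le CW/\sqrt d$$
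for all of them, with probability at least $1-e^{-n}$. By bilinearity this extends to the cube. The diagonal of $\Omega$ adds at most $Cn$, which proves the first claim.

Taking $z=1_n$ gives $\sum_i|d_i-\mathbb Ed_i|\le CW/\sqrt d$. This proves the second claim, and also $\sum_i|h_i-w_i|\le CW/\sqrt d$.

Let $\mathcal D=\{i:d_i<\mathbb Ed_i-w_i/4\}$. For a fixed nonempty set $S$, Bernstein's inequality for $\sum_{i\in S}d_i$ gives $\mathbb P(S\subset\mathcal D)\le e^{-cw(S)}$. So, with probability $1-n^{-3}$, $\mathcal D$ is contained in $\mathcal I=\{i:w_i\le C\log n\}$.

Put $s=(\log n)^{-3}$. Expanding the product over subsets of $\mathcal I$,
$$\mathbb E\exp\Big(s\sum_{i\in\mathcal D\cap\mathcal I}w_i^2\Big)=\mathbb E\prod_{i\in\mathcal I}\big(1+(e^{sw_i^2}-1)1_{\{i\in\mathcal D\}}\big)\le\prod_{i\in\mathcal I}\big(1+2sw_i^2e^{-cw_i}\big)\le e^{sn/2},$$
where the last step uses $w_i\ge cd_0$. By Markov's inequality, $\sum_{i\in\mathcal D}w_i^2\le n$ with probability $1-O(n^{-3})$.

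If $h_i\ge w_i/2$, then $(h_i-w_i)^2/h_i\le|h_i-w_i|$. Otherwise $i\in\mathcal D$, because $|t-\mathbb Et|\le w_i/4$, and $(h_i-w_i)^2/h_i\le w_i^2/t$. Summing over $i$ proves the third claim. ∎

### A.2 Proof of Lemma 4.2

**A union bound over connected sets.** Give a tree $\mathcal T$ with vertex set $T\subset\{1,\dots,n\}$ the weight $e^{-\kappa w(T)}\prod_{ij\in\mathcal T}\Omega_{ij}$. Let $p_v^{(l)}$ be the total weight of trees rooted at $v$ of depth at most $l$. Then $p_v^{(0)}=e^{-\kappa w_v}$, and
$$p_v^{(l+1)}\le e^{-\kappa w_v}\prod_{j\ne v}\big(1+\Omega_{vj}p_j^{(l)}\big)\le\exp\big(-\kappa w_v+w_v\max_jp_j^{(l)}\big).$$
For large $d_0$ we have $e^{-\kappa w_v/2}\le\kappa/2$. Induction gives $p_v^{(l)}\le\kappa/2$ for all $v$ and $l$. So the total weight of all trees is at most $n$.

Now suppose that events $B_T$ satisfy, for every tree $\mathcal T$ with vertex set $T$,
$$\mathbb P(B_T\mid\text{all edges of }\mathcal T\text{ are present})\le n^{-4}e^{-\kappa w(T)}. \tag{A.1}$$
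Every connected set has a spanning tree. Hence, with probability at least $1-n^{-3}$, $B_T$ occurs for no connected $T$.

We verify (A.1) for the failure of each estimate below. Put $s=C(\kappa w(T)+\log n)$ with $C$ large, and $\Delta_0=\sqrt{w(T)s}+s$. Note that $|T|\le Cw(T)/d\le\kappa w(T)$.

**Part (a).** Fix signs $\sigma_v$ and consider $\sum_{v\in T}\sigma_v(d_v-\mathbb Ed_v)$. The edges of $\mathcal T$ contribute at most $2|T|$. The remaining terms are independent and centered, with total variance at most $2w(T)$. Bernstein's inequality and a union bound over $2^{|T|}$ sign vectors give $\sum_{v\in T}|d_v-\mathbb Ed_v|\le C\Delta_0$, with failure probability as in (A.1).

On the event of Lemma 4.1, $|T|\,|t-\mathbb Et|\le Cw(T)/\sqrt d$. Therefore
$$\sum_{v\in T}|h_v-w_v|\le C\Delta_0\le w(T)/2+C\log n .$$
This gives $w(T)\le2V+C\log n$, and then $\Delta_0\le C\Delta$.

**Part (b).** Given the edges of $\mathcal T$, the excess is a sum of independent Bernoulli variables with mean $\mu\le Cw(T)^2/W$.

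Suppose first that $w(T)\le n^{1/4}$. Then $\mu\le n^{-1/3}$, and the conditional probability that $\operatorname{ex}(T)\ge r$ is at most $\mu^r$ for integers $r\ge1$. Take $r=\lceil3s/\log n\rceil$. With (a), this gives $\operatorname{ex}(T)\le C(1+\kappa V/\log n)$. Since $1\le|T|\le V/t$, we also get $e(T)\le C\kappa V$. By (a), this case includes every connected $T$ with $V\le n^{1/5}$.

Suppose next that $w(T)>n^{1/4}$. Bernstein's inequality gives $\operatorname{ex}(T)\le C(\mu+s)$. Here $\kappa w(T)\ge c\,w(T)^{3/4}\ge\log n$, and $w(T)\le3V$ by (a). Thus $e(T)\le C(\kappa+V/W)V$.

**Part (c).** The variable $t$ has at most $n^2$ possible values $t'$. Condition also on the graph induced on $T^c$. This fixes every ball $\mathcal B(T,t')$ and leaves the edges between $T$ and $T^c$ independent.

Each ball has dimension at most $K$, and $W\le Cn^2$. So each has an $n^{-2}$-net in $\|\cdot\|_{\tilde H}$, and hence in $\|\cdot\|_\infty$, of size at most $n^C$. For a net point $f$ and signs $\sigma_v$, the sum
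$$\sum_{v\in T}\sum_{j\notin T}\sigma_v(A_{vj}-\Omega_{vj})\psi(f_j)$$
has variance at most $w(T)$. Bernstein's inequality and a union bound over $2^{|T|}n^{C+2}$ choices bound all these sums by $C\Delta_0$, with failure probability as in (A.1). Since $\psi$ is 1-Lipschitz, passing from the net to the ball adds at most $1$. ∎

### A.3 Proof of Lemma 4.3

**Part (a).** Let $S$ be the support of $x$, and let $S'=S\cup\{j:n_S(j)>\sqrt\delta\,h_j\}$. Since $\sum_jn_S(j)\le\operatorname{vol}(S)$, we have $\operatorname{vol}(S')\le2\sqrt\delta\,W$. For $z$ supported on $S'$, (4.4) gives
$$\sum_{\text{edges }ij}\min\{z_i^2,z_j^2\}=\int_0^\infty e(\{z^2>s\})\,ds\le C\sqrt\delta\,\|z\|_H^2 .$$
The corresponding sum of maxima is at most $\|z\|_H^2$. By Cauchy–Schwarz, $|z'Az|\le C\delta^{1/4}\|z\|_H^2$. So the compression of $Q$ to $S'$ has norm at most $C\delta^{1/4}$, which bounds $(Qx)_{S'}$.

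Outside $S'$, Cauchy–Schwarz gives
$$\sum_{j\notin S'}h_j(Qx)_j^2\le\sum_{j\notin S'}\frac{n_S(j)}{h_j}\sum_vA_{jv}x_v^2\le\sqrt\delta\,\|x\|_H^2 .$$

**Part (b).** Let $\|x\|_H^2=W$ and $S=\{i:x_i^2>1/\kappa\}$, so that $\operatorname{vol}(S)\le\kappa W$. Write
$$x'(A-\Omega)x=x_{S^c}'(A-\Omega)x_{S^c}+x_S'A(x+x_{S^c})-x_S'\Omega(x+x_{S^c}).$$
In magnitude, the first term is at most $CW/(\kappa\sqrt d)$ by (4.2). The second is at most $C\kappa^{1/4}W$ by part (a). The third is at most $C\sqrt\kappa\,W$ by (4.1) and (4.3). This proves the first bound.

For the second, write
$$H^{-1/2}\Omega H^{-1/2}-L_0=(H^{-1/2}-H_0^{-1/2})\Omega H^{-1/2}+H_0^{-1/2}\Omega(H^{-1/2}-H_0^{-1/2}).$$
We have $w_i^2(h_i^{-1/2}-w_i^{-1/2})^2\le(h_i-w_i)^2/h_i$ and $\sum_jw_j^2/h_j\le CW$. By (4.1) and (4.2), the right side has Frobenius norm at most $Cd^{-1/4}\le C\varepsilon$. ∎
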